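# When Can a Recording Show Absence? An Exact Threshold for Reverse Predictivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A model unit that recorded sites fail to predict may still be present in the brain. Zhang, Zeng and Sheng (2026) proved that no test can show its absence, by hiding the unit in a rare class of sites. They also bounded the expressed share of a unit when the sites are Gaussian and every component that carries the unit has variance at least $v$. Their bound loses a factor $1+\kappa_n/v$, where $\kappa_n$ is the resolution limit of $n$ sites. We locate the exact boundary between these two results. Under a mild condition on the spectrum, two shares can be told apart when their ratio is below

$$\gamma_n=\tanh^2\Big(\frac{\log n}{\pi}\sqrt{v/b_n}\Big),$$

and cannot when it is above. Here $b_n\le\kappa_n$ is the conformal radius of a region determined by the spectrum. Absence is therefore undecidable even without rare sites, and it becomes decidable at a variance of order $\kappa_n/\log^2n$. One confidence interval attains the boundary without knowing the spectrum.

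## 1 Introduction

Models of the brain are usually judged by how well they predict neural responses. Muzellec and Kar (2026) proposed to score the opposite regression as well, from recorded sites to model units. Many units score poorly, and it is tempting to conclude that the brain lacks them.

Zhang, Zeng and Sheng (2026) showed that this conclusion does not follow. By their Theorem 3.4, every population of sites can be imitated by one that holds the unit. Their Corollary 3.7 offers a way out. If the sites are Gaussian and the unit is expressed only on components of variance at least $v$, its share lies in an interval whose ends have ratio $v/(v+\kappa_n)$. We call $v$ the floor. The theorem uses no floor and leaves the Gaussian family, while the corollary uses only one statistic. Neither says how much the whole recording can decide.

Our first result is that a floor alone does not help. Some assumption on the distribution of the sites is needed (Proposition 1).

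Our second and main result settles the question for Gaussian sites (Theorem 2). It replaces $v/(v+\kappa_n)$ by the optimal ratio $\gamma_n$, with its exact constant, for every regular spectrum. Above this ratio no analysis succeeds, whatever the number of stimuli and presentations. Below it an explicit interval succeeds.

Our third result evaluates the threshold (Proposition 4). For variances $i^{-2}$, a recording of $n$ sites can decide absence for units expressed on components up to a rank of order $n\log n$. At most $2n$ components lie above the resolution limit of the reverse score.

## 2 Related Work

**Impossibility.** The closest work is Zhang et al. (2026), whose argument is of the type of Bahadur and Savage (1956). Eldan (2011) showed that a small multiple of $d$ samples cannot reliably separate a standard Gaussian in $d$ dimensions from its projection onto a random hyperplane. Neither result gives a threshold in terms of a floor.

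**Estimation with few samples.** Kong and Valiant (2018) estimate explained variance with fewer samples than dimensions, and prove lower bounds at fixed accuracy. Their estimators are sums over paths with distinct indices. We use similar sums, taken over components, to prove a lower bound. Lu (2026) finds minimax rates for linear functionals in proportional regression with a bounded condition number, using conformal maps and a hyperbolic cosine. Our test function in Appendix A.4 is of the same kind. Our target is the mass of a vector on the kernel of a covariance. We allow any condition number and find the limit of the risk itself.

**Tools.** Fitting a spectral measure to the Marchenko–Pastur equation goes back to El Karoui (2008). Deitmar (2025) identifies the domain on which that equation can be inverted, which is the exterior of the set (2) below. Such sets also appear in Biane (1997). Lemma 6 is a weak anisotropic law (see Knowles and Yin, 2017), which we prove because our spectra are unbounded. The pairing of an extremal approximation with two nearly matched measures follows work on unseen species (Wu and Yang, 2019; Polyanskiy and Wu, 2019).

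## 3 What a Recording Can Decide

### 3.1 Setting

We keep the setting of Zhang et al. (2026). A unit $f$ with $\|f\|=1$ and the site signals belong to the space of centred, square-integrable functions of the stimulus, taken to be separable and infinite-dimensional. Signals $r_1,\dots,r_n$ are drawn independently from a population $Q$ and observed with independent noise. Two presentations of unlimited stimuli determine

$$a_j=\langle f,r_j\rangle,\qquad A_{jl}=\langle r_j,r_l\rangle .$$

Let $T=\mathbb E_Q[r\otimes r]$ have positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ with eigenfunctions $\varphi_i$. The *share* and the *profile* of $f$ are

$$\rho(f)=\sum_i\langle f,\varphi_i\rangle^2,\qquad \nu=(1-\rho(f))\,\delta_0+\sum_i\langle f,\varphi_i\rangle^2\delta_{\lambda_i}.$$

The population *holds* $f$ if $\rho(f)=1$, and has *floor* $v$ if $\nu((0,v))=0$. It is *Gaussian* if $r=\sum_i\sqrt{\lambda_i}\,\xi_i\varphi_i$ with independent standard normal $\xi_i$.

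For a spectrum with more than $n$ components, the noise-free resolution limit $\kappa_n$ solves $\sum_i\lambda_i/(\lambda_i+\kappa_n)=n$. The spectrum may depend on $n$. We call it *regular* if, for a fixed $\delta\in(0,1)$,

$$\lambda_{\lfloor(1-\delta)n\rfloor}\le\kappa_n/\delta,\qquad \lambda_{\lceil(1+\delta)n\rceil}\ge\delta\kappa_n. \tag{1}$$

This covers all summable power laws. It also covers the proportional setting of Zhang et al. when the ratio of dimensions to sites has a limit above one.

**Definition (Blind radius).** The *blind region* $K_n$ is the connected component containing $0$ of

$$\Big\{\zeta\in\mathbb C:\ \sum_i\frac{\lambda_i^2}{|\zeta-\lambda_i|^2}>n\Big\}. \tag{2}$$

It is simply connected (Appendix A.1). The *blind radius* $b_n$ is its conformal radius at $0$. That is, $b_n=1/|\psi'(0)|$, where $\psi$ maps $K_n$ conformally onto the unit disc and $\psi(0)=0$.

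### 3.2 A Floor Alone Is Not Enough

**Proposition 1 (Rare sites defeat every floor).** For every population $Q$ and all $n$, $v>0$ and $\varepsilon\in(0,1)$, there is a population that holds $f$ with floor $v$ and whose recordings of $n$ sites are within $\varepsilon$ of those of $Q$ in total variation.

We therefore turn to Gaussian populations, which have no rare class of sites. All proofs are in Appendix A.

### 3.3 The Exact Threshold

Fix regular spectra $(\lambda_i)$ and floors $v=v_n\ge0$. Let $\mathcal G_n$ consist of the Gaussian populations with floor $v$ whose eigenvalues $\lambda_i'$ satisfy

$$\sum_i|\lambda_i'-\lambda_i|\le\sqrt n\,\kappa_n ,$$

where finite spectra are padded with zeros. Since $\sum_i\lambda_i\ge n\kappa_n$, this fixes the spectrum up to a fraction $n^{-1/2}$ of the total variance. The eigenfunctions are unknown. Put

$$\gamma_n=\tanh^2\Big(\frac{\log n}{\pi}\sqrt{v/b_n}\Big).$$

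**Theorem 2 (The share is identified up to the factor $\gamma_n$).** Let $\varepsilon>0$.

(i) The interval $[\rho_-,\rho_+]$ of Section 3.4, which uses only $a$, $A$ and $v$, satisfies

$$\inf_{Q\in\mathcal G_n}\ \mathbb P_Q\big(\rho_-\le\rho(f)\le\rho_+\ \text{ and }\ \rho_-\ge\gamma_n\rho_+-\varepsilon\big)\to1 .$$

(ii) For all large $n$ and all $\rho_0,\rho_1\in[0,1]$ with $(\gamma_n+\varepsilon)\rho_0\le\rho_1\le\rho_0$, there are two populations in $\mathcal G_n$, with the same eigenvalues and with shares $\rho_0$ and $\rho_1$, whose laws of $(a,A)$ are within $\varepsilon$ in total variation. After a random rotation of the populations that fixes $f$, the same bound holds for all the data of the recording, with any number of stimuli and presentations and any common site noise.

**Corollary 3 (When absence can be tested).** Fix $u\in(0,1)$ and test $\rho(f)=1$ against $\rho(f)\le u$ in $\mathcal G_n$.

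- If $\liminf\gamma_n>u$, the test that rejects when $\rho_+<1$ has both error probabilities tending to zero uniformly.
- If $\limsup\gamma_n<u$, every test of level $\alpha$ has power at most $\alpha+o(1)$ at some population with share $u$.

Moreover, the minimax mean absolute error for $\rho(f)$ over $\mathcal G_n$ is $(1-\gamma_n)/2+o(1)$.

The critical floor is thus

$$v^*=b_n\Big(\frac{\pi\operatorname{artanh}\sqrt u}{\log n}\Big)^2 .$$

Testing succeeds at any fixed multiple of $v^*$ above one and fails at any fixed multiple below one.

The reason is as follows. A recording measures the Cauchy transform of the profile to an accuracy of about $n^{-1/2}$ outside the set (2). Part (i) continues this information to the atom at zero. Part (ii) shows that the recording cannot detect a change of profile whose transform is much smaller than $n^{-1/2}$ outside a compact part of $K_n$.

**Proposition 4 (Size of the blind radius).** For regular spectra, $c\kappa_n\le b_n\le\kappa_n$, where $c>0$ depends only on $\delta$. For $d>n$ equal eigenvalues, $b_n=\kappa_n\sqrt{n/d}$. For $\lambda_i=i^{-2}$ we have $b_n\sim n^{-2}$, so the floor $v=\lambda_k$ gives

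$$\gamma_n=\tanh^2\Big(\frac{n\log n}{\pi k}\Big)+o(1).$$

### 3.4 Reading a Recording

For $\operatorname{Im}z>0$ let

$$F(z)=1-a^\top(A-nz)^{-1}a,\qquad m(z)=\operatorname{tr}(A-nz)^{-1}.$$

The first is one minus the reverse score, with a complex number in place of the noise variance. Let $\hat\kappa$ be the least eigenvalue of $A/n$, and put

$$\ell=\log n,\qquad e_n=n^{-1/2}e^{\sqrt\ell},\qquad \hat D=\{z:|z|\le\hat\kappa\ell,\ \operatorname{Im}z\ge\hat\kappa/\ell\}.$$

A probability measure $\nu'$ on $\{0\}\cup[v,\infty)$ is *feasible* if

$$\Big|F(z)-\int\frac{d\nu'(\lambda)}{1+m(z)\lambda}\Big|\le e_n\quad\text{for all }z\in\hat D .$$

The ends $\rho_-$ and $\rho_+$ are the infimum and the supremum of $\nu'((0,\infty))$ over feasible measures. If there are none, we report $[0,1]$.

## 4 Discussion

**What the threshold changes.** At the critical floor, the ratio $v/(v+\kappa_n)$ guaranteed by the reverse score tends to zero, while $\gamma_n$ stays positive. The resolution limit therefore understates what the recording can decide. A claim of absence should state the assumed floor and compare it with $b_n/\log^2n$.

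**Scope.** Theorem 2 is asymptotic, and we make no numerical claim about present recordings. Part (i) assumes independent Gaussian sites and exact values of $a$ and $A$. Part (ii) also applies to finitely many stimuli and to every larger class of populations. The floor itself remains an assumption.

## 5 Conclusion

For Gaussian populations with a regular spectrum, one number determines whether absence can be shown. Shares whose ratio is below $\gamma_n$ are separated by an explicit interval. Shares whose ratio is above it cannot be separated uniformly by any analysis of the recording.

## A Proofs

### A.1 Setting

Rescaling the signals and the floor together changes neither the interval nor $\gamma_n$, so we take $\kappa_n=1$. It suffices to prove each part of Theorem 2 along a subsequence of any given subsequence. Constants $C$ may depend on choices made before $n\to\infty$. Write $\zeta=x+iy$ and

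$$U_n(\zeta)=\frac1n\sum_i\frac{\lambda_i^2}{|\zeta-\lambda_i|^2}.$$

The set (2) has the form $\{|y|<h_n(x)\}$, because $U_n$ decreases in $|y|$. Its components are therefore simply connected. If $x\le-1/2$, then $|\zeta-\lambda|^2\ge\lambda(\lambda+1)$. This and (1) give

$$U_n(\zeta)\le1\ \text{ for }x\le-\tfrac12,\qquad U_n(\zeta)\ge\frac{(1+\delta)\delta^2}{(\delta+|\zeta|)^2}\ \text{ for all }\zeta. \tag{3}$$

**Lemma 5.** Along a subsequence the following hold.

(a) $U_n$ converges to a function $U$, locally uniformly off the real axis. The same is true, uniformly, for the spectra in $\mathcal G_n$.

(b) There is a continuous $h\ge0$ with $U>1$ for $0<|y|<h(x)$ and $U<1$ for $|y|>h(x)$. It satisfies $h(0)>0$ and vanishes on $(-\infty,-1/2]$.

(c) Let $K$ be the component of $\{|y|<h(x)\}$ containing $0$, and $b$ its conformal radius at $0$. Then $b_n\to b$. The conformal radius of $\Omega_\tau=\{x>-1,\ |y|<h(x)+\tau\}$ also tends to $b$ as $\tau\downarrow0$.

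*Proof.* The probability measures $\eta_n=\frac1n\sum_i\frac{\lambda_i}{1+\lambda_i}\delta_{\lambda_i}$ have a subsequential weak limit $\eta$ on $[0,\infty]$. Since $U_n=\int\lambda(1+\lambda)|\zeta-\lambda|^{-2}d\eta_n$, the functions converge. The summand of $U_n$ is Lipschitz in $\lambda$, locally uniformly in nonreal $\zeta$. Passing to a spectrum in $\mathcal G_n$ therefore changes $U_n$ by $O(n^{-1/2})$.

By (1), $\eta([\delta,1/\delta])>0$ and $\eta(\{\infty\})\le1-\delta$. Hence $U$ decreases strictly in $|y|$ to a limit below one. Put $h(x)=\inf\{y>0:U(x+iy)\le1\}$. Strict monotonicity shows that $x_n\to x$ implies $h(x_n)\to h(x)$ and $h_n(x_n)\to h(x)$. With (3), this proves (b).

Every compact subset of $K$ eventually lies in $K_n$. Every connected open subset of $\{|y|\le h(x)\}$ that contains $0$ lies in $K$. Thus $K$ is the Carathéodory kernel of every subsequence of $K_n$, and likewise of $\Omega_\tau$. Kernel convergence implies convergence of the normalised Riemann maps (Pommerenke, 1992, Theorem 1.8), which gives (c). ∎

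We may also assume that $\theta_n=\frac2\pi\ell\sqrt{v/b_n}$ converges to some $\theta\in[0,\infty]$. Then $\gamma_n\to\tanh^2(\theta/2)$.

For a finite signed measure $\mu$ on $[0,\infty)$, let $\hat\mu(\zeta)=\int(\zeta-\lambda)^{-1}d\mu(\lambda)$. The area integral of $|\hat\mu|$ over a fixed bounded set is at most $C\|\mu\|$. The Cauchy–Pompeiu formula gives, for smooth $\phi$ with compact support,

$$\int\phi\,d\mu=-\frac1\pi\iint\bar\partial\phi(\zeta)\,\hat\mu(\zeta)\,dx\,dy. \tag{4}$$

### A.2 Proof of Proposition 1

Let $p=\varepsilon/n$ and $R=I-2f\otimes f$. Draw $r$ from $Q$. With probability $p$ replace it by

$$\sqrt{(1-p)/p}\;Rr\pm\sqrt{v/p}\;f,$$

with an independent fair sign. The new covariance is $(1-p)(T+RTR)+v\,f\otimes f$. It commutes with $R$, so $f$ is an eigenfunction, and its eigenvalue is at least $v$. With probability at least $1-\varepsilon$, none of the $n$ sites is replaced. ∎

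### A.3 What the Recording Measures

**Lemma 6.** Let $\Gamma$ be a compact subset of $\{y>h(x)\}$. With probability tending to one, uniformly over $\mathcal G_n$:

(a) the true profile is feasible;

(b) for every $\zeta\in\Gamma$ there is $z\in\hat D$ with $|m(z)+1/\zeta|\le n^{-1/2}$.

*Proof.* In this proof $\lambda_i$ and $U_n$ refer to the true population. Let $\delta'=\delta/2$. For large $n$ we have $\sum_i\lambda_i/(1+\lambda_i)\le2n$, at most $(1-\delta')n$ eigenvalues exceed $1/\delta'$, and at least $(1+\delta')n$ exceed $\delta'$. We write $\lesssim$ for inequality up to a factor $C\ell^C$.

We use two facts on standard Gaussian matrices $G$ (Halko et al., 2011, Propositions 10.1, 10.3 and 10.4).

- If $G$ has $n$ rows, then $\mathbb E\|GB\|^2\le C(n\|B\|^2+\|B\|_F^2)$.
- If $G$ is $k\times(k+p)$ with $p\ge4$, its least singular value $\sigma$ satisfies $\mathbb P\big(\sigma^{-1}\ge te\sqrt{k+p}/(p+1)\big)\le t^{-p}$ for $t\ge1$.

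Steps 1 to 3 concern $|z|\le2\ell^2$ and $\operatorname{Im}z\ge\ell^{-2}/2$. We prove them in finite dimension. Their constants do not depend on the dimension, so (5) and (6) extend to infinite spectra by truncation and bounded convergence.

Write the signals as the rows of $X=GT^{1/2}$. Put $S=X^\top X/n$ and $J=(S-z)^{-1}$. Then

$$F=-z\langle f,Jf\rangle,\qquad \tfrac1n\operatorname{tr}(SJ)=1+zm .$$

**Step 1: large eigenvalues.** Let $P$ project onto the components with $\lambda_i>1/\delta'$, and let $N=\|X(I-P)\|^2/n$. Let $s\sqrt n$ be the least singular value of the columns of $G$ that belong to $P$, with $s=1$ if $P=0$. Then $N$ and $s$ are independent, and the two facts give $\mathbb EN\le C$ and $\mathbb Es^{-2}\le C$. For every vector $u$,

$$s\|T^{1/2}Pu\|\le\|XPu\|/\sqrt n\le\|S^{1/2}u\|+\sqrt N\|u\| .$$

Hence $T\preceq Y(S+I)$ with $Y=2(1+N)/s^2+1/\delta'$, and $\mathbb EY\le C$. It follows that $\|T^{1/2}J\|^2\lesssim Y$. Also $\|XJ\|^2\lesssim n$.

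**Step 2: variances.** The gradients with respect to $G$ are

$$\nabla\langle f,Jf\rangle=-\tfrac2n\,XJf\,(T^{1/2}Jf)^\top,\qquad \nabla m=-\tfrac2{n^2}XJ^2T^{1/2}.$$

The second has rank at most $n$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}F\lesssim n^{-1},\qquad\operatorname{Var}m\lesssim n^{-2}. \tag{5}$$

**Step 3: means.** Let $m_0=\mathbb Em$. At least $\delta'n$ eigenvalues of $A/n$ are at most $N$. So $\operatorname{Im}m\ge\delta'\operatorname{Im}z/(N+|z|)^2$, and $\operatorname{Im}m_0\gtrsim1$. Since $|m_0|\lesssim1$, we get $(1+\lambda)/|1+m_0\lambda|\lesssim1$ for all $\lambda\ge0$.

Gaussian integration by parts in each row of $X$ gives $\mathbb E[SJ]=T\,\mathbb E[-zmJ-SJ^2/n]$. With $SJ=I+zJ$ this becomes

$$-z\,\mathbb EJ=(I+m_0T)^{-1}+(I+m_0T)^{-1}T\;\mathbb E\big[z(m-m_0)J+SJ^2/n\big].$$

The last expectation has norm $\lesssim1/n$. The operator $(I+m_0T)^{-1}T$ has norm $\lesssim1$ and trace norm $\lesssim n$. Evaluate the identity at $f$. Separately, subtract it from $I$ and take the trace. The results are

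$$\Big|\mathbb EF-\int\frac{d\nu}{1+m_0\lambda}\Big|\lesssim\frac1n,\qquad|H(-1/m_0)-z|\lesssim\frac1n, \tag{6}$$

where $H(\zeta)=\zeta-\frac\zeta n\sum_i\frac{\lambda_i}{\lambda_i-\zeta}$.

**Step 4: uniformity.** Let $D=\{|z|\le\ell^2,\ \operatorname{Im}z\ge\ell^{-2}\}$. The functions $F-\mathbb EF$ and $m-m_0$ are analytic. The mean value property bounds their suprema on $D$ by area integrals over the larger set of Steps 1 to 3. By (5) and Markov's inequality, with probability tending to one,

$$\sup_D|F-\mathbb EF|\le e_n/2,\qquad\sup_D|m-m_0|\le n^{-3/4}.$$

We also have $\ell^{-1/2}\le\hat\kappa\le\ell^{1/2}$ with probability tending to one. The upper bound follows from $\hat\kappa\le N$. The lower bound follows from the second Gaussian fact, applied to the first $\lceil(1+\delta')n\rceil$ columns. So $\hat D\subset D$, and $\hat D$ contains any fixed compact subset of the upper half-plane. Replacing $m_0$ by $m$ in the first bound of (6) costs $\lesssim n^{-3/4}$. This proves (a).

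**Step 5: inversion.** Direct calculation gives $\operatorname{Im}H(\zeta)=(1-U_n(\zeta))\operatorname{Im}\zeta$ and

$$H(\zeta)-H(\zeta_0)=(\zeta-\zeta_0)\Big(1-\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i-\zeta)(\lambda_i-\zeta_0)}\Big).$$

On $\Gamma$ we have $U_n\le1-c$ for some $c>0$, and $|H|\le C$. So for $\zeta\in\Gamma$, the point $z=H(\zeta)$ lies in a fixed compact subset of the upper half-plane. Let $\zeta_0=-1/m_0(z)$, which has positive imaginary part. By (6), $\operatorname{Im}H(\zeta_0)>0$, so $U_n(\zeta_0)<1$. By Cauchy–Schwarz the last bracket has modulus at least $1-\sqrt{1-c}$. Thus $|\zeta-\zeta_0|\lesssim1/n$, and (b) follows. ∎

### A.4 Proof of Theorem 2 (i)

Lemma 6(a) gives coverage. For the ratio we may assume $\theta<\infty$. Indeed, feasible measures obey every smaller floor, so if $\theta=\infty$ we can run the argument with a floor for which $\theta$ is finite and arbitrarily large.

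Fix $\tau\in(0,1/4)$. Let $\Omega=\Omega_\tau$, with conformal radius $b'$. Put

$$\Delta(\zeta)=1-\Big(\frac{\zeta}{\zeta+2}\Big)^2 .$$

Then $|\Delta|\le2$ for $x\ge-1$, $\ 0\le\Delta\le1$ on $[0,\infty)$, and $\Delta(0)=1$. Also $\Delta$ vanishes at $-1$ and at infinity. The set

$$\{x\ge-1,\ |y|\le h(x),\ |\Delta|\ge e^{-1/\tau}\}$$

is therefore a compact subset of $\Omega$ containing $0$. Choose a smooth $\chi:\Omega\to[0,1]$ with compact support that equals one near this set. Then

$$\Gamma'=\operatorname{supp}\nabla\chi\cap\{|\Delta|\ge e^{-1/\tau}\}$$

is a compact subset of $\{|y|>h(x)\}$.

Let $\mu$ be the difference of two feasible measures, with shares $\rho'\le\rho''$. By feasibility, $|\int(1+m(z)\lambda)^{-1}d\mu|\le2e_n$ on $\hat D$. Lemma 6(b) and complex conjugation then give $|\hat\mu|\le Ce_n$ on $\Gamma'$, for all such pairs at once.

Let $\psi$ map $\Omega$ conformally onto the unit disc with $\psi(v)=0$ and $\psi'(v)>0$. By symmetry it is real and increasing on $(-1,\infty)$. Since $v\to0$, we have $\psi(0)=-(1+o(1))v/b'$. With $M=(\frac12-\tau)\ell$, define

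$$\phi(\zeta)=\cos\Big(\frac{4M}\pi\operatorname{artanh}\sqrt{\psi(\zeta)}\Big)\,\Delta(\zeta)^{\lceil\tau\ell\rceil}.$$

The first factor is even in $\sqrt\psi$, so $\phi$ is analytic on $\Omega$. That factor has modulus at most $e^M$, because $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the disc. Hence $|\phi|\le2n^{1/2-\tau(1-\log2)}$ on $\Gamma'$, and $|\phi|\le n^{-1/2}$ on the rest of $\operatorname{supp}\nabla\chi$. By (4), $\int\chi\phi\,d\mu=o(1)$.

On $[v,\infty)$ we have $|\chi\phi|\le1$, while

$$\chi(0)\phi(0)\to\cosh\theta',\qquad\theta'=(1-2\tau)\,\theta\sqrt{b/b'} .$$

Separating the atom at zero gives $(\rho''-\rho')\cosh\theta'\le\rho'+\rho''+o(1)$. Equivalently,

$$\rho'\ge\tanh^2(\theta'/2)\,\rho''-o(1).$$

As $\tau\downarrow0$ we have $\theta'\to\theta$ by Lemma 5(c). ∎

### A.5 Two Profiles That Nearly Agree

For part (ii) we may assume $\theta<\infty$ and $\rho_0>0$, since the other cases are trivial. If $\theta=0$, raise the floor so that $\theta$ is positive and $\tanh^2(\theta/2)<\varepsilon/2$. This only shrinks the class. Fix $r<1$ close to one and small $\tau,\alpha>0$ such that $\theta'=(1+2\tau)\theta/\sqrt r$ satisfies

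$$\alpha+\tanh^2(\theta'/2)<\lim\gamma_n+\varepsilon, \tag{7}$$

where $\gamma_n$ refers to the original floor. From now on $\Omega$ is the image of the disc of radius $r$ under the Riemann map from the unit disc onto $K$ that fixes $0$. It has conformal radius $rb$, and its closure is a compact subset of $K$.

**Lemma 7.** There are probability measures $\nu_0,\nu_1$, supported on $0$ and on $O(\ell^2)$ *nodes* in $\Omega\cap[v,\infty)$, with $\nu_0(\{0\})=0$ and $1-\nu_1(\{0\})\to\tanh^2(\theta'/2)$. Their difference $\mu=\nu_1-\nu_0$ satisfies

$$\Big|\int\phi\,d\mu\Big|\le Cn^{-1/2-\tau}\sup_\Omega|\phi|$$

for every bounded analytic $\phi$ on $\Omega$.

*Proof.* Let $\Psi$ map the unit disc conformally onto $\Omega$ with $\Psi(0)=v$ and $\Psi'(0)>0$. The even function $\Lambda(w)=\Psi(\tanh^2(\pi w/4))$ maps the strip $|\operatorname{Im}w|<1$ into $\Omega$ and the real line into $[v,\infty)$. It vanishes at a point $iy_0$ with $y_0\sim\frac4\pi\sqrt{v/(rb)}$. Put $M=(\frac12+\tau)\ell$ and $\vartheta=My_0$, so that $\vartheta\to\theta'$.

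Let $|\phi|\le1$. Integrate

$$\frac{\phi(\Lambda(w))\,e^{-w^2-y_0^2}}{(w-iy_0)\sin Mw}$$

along the lines $\operatorname{Im}w=\pm c$, and let $c\uparrow1$. The sum of the residues is then $O(e^{-M})$. The poles are at $iy_0$ and at $w_k=k\pi/M$. Pairing $k$ with $-k$ gives

$$\phi(0)-\sum_{k\in\mathbb Z}c_k\,\phi(\Lambda(w_k))=O(e^{-M}),\qquad c_k=(-1)^k\,\frac{\vartheta\sinh\vartheta}{\vartheta^2+k^2\pi^2}\,e^{-w_k^2-y_0^2}.$$

Drop the terms with $|w_k|>\ell$, whose total is $O(e^{-\ell^2})$. Then adjust $c_0$ so that $\sum_kc_k=1$. The case $\phi=1$ shows that the adjustment is $O(e^{-M})$. By dominated convergence and the partial fraction expansion of $\coth$, we have $\sum_k|c_k|\to\cosh\theta'$.

Let $c_k^\pm$ be the positive and negative parts of $c_k$, and let $c_*=\sum_kc_k^+$. Then $c_*\to(1+\cosh\theta')/2$. Take

$$\nu_0=\frac1{c_*}\sum_kc_k^+\delta_{\Lambda(w_k)},\qquad\nu_1=\frac1{c_*}\Big(\delta_0+\sum_kc_k^-\delta_{\Lambda(w_k)}\Big).\qquad ∎$$

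### A.6 Sums over Paths

**Lemma 8.** Let $g_l$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $E_l=g_lg_l^\top-I$. Let $c$ be a finitely supported complex array on $j$-tuples of distinct indices, with $4(j+1)\le\sqrt n$. Then

$$\mathbb E\Big\|\sum c(l_1,\dots,l_j)E_{l_1}\cdots E_{l_j}\Big\|_F^2\le2n^{j+1}\sum|c|^2 .$$

*Proof.* Two products are orthogonal unless their tuples are permutations of each other. The entries of $E_l$ satisfy $\mathbb E[E_{ab}E_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, so the numbers

$$t_\pi=\mathbb E\langle E_1\cdots E_j,\,E_{\pi(1)}\cdots E_{\pi(j)}\rangle_F$$

are nonnegative. By Cauchy–Schwarz it suffices to show $\sum_\pi t_\pi\le2n^{j+1}$.

Expand the two products with matrix indices $i_0,\dots,i_j$ and $i_0',\dots,i_j'$, where $i_0=i_0'$ and $i_j=i_j'$. The sum runs over the matchings of the factors of the two products, with one of two orientations for each pair. A matching contributes $n$ to the power of its number of classes of identified indices. Every index is identified twice with indices of the other product, so the classes are cycles that alternate between the products.

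Call $i_s$ a *break* if its class contains another unprimed index. A matching with $p$ breaks has at most $j+1-p/2$ classes. At an index that is not a break, the two factors that meet there, or the factor and the end of the product, are matched to neighbours with consistent orientation. A matching is thus determined by its breaks and by the order and orientation of the blocks between consecutive breaks. There are at most $\binom{j+1}p\,p!\,2^p\le(2j+2)^p$ choices. Hence

$$\sum_\pi t_\pi\le n^{j+1}\sum_{p\ge0}\Big(\frac{2j+2}{\sqrt n}\Big)^p\le2n^{j+1}.\qquad ∎$$

### A.7 Proof of Theorem 2 (ii)

**Step 1: the populations.** Use the following components:

- the *background*, which is the given spectrum cut to finitely many terms by removing a total of at most one;
- two components at each node of Lemma 7;
- two *anchors* with eigenvalue $1$;
- a *block* of $2n$ components with eigenvalue $1/n$.

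This changes the ordered spectrum by $O(\ell^2)$ in total. For $s\in[0,1]$, give $f$ the profile

$$\nu^{(s)}=(1-\rho_0)\delta_0+\rho_0\big[\alpha\delta_1+(1-\alpha)(\nu_0+s\mu)\big].$$

Each anchor carries mass $\rho_0\alpha/2$, and the mass at a node lies on the first of its two components. The remaining components carry no part of $f$. We call them *free*.

For large $n$ these populations lie in $\mathcal G_n$. The share is $\rho_0$ at $s=0$. By (7) it equals $\rho_1$ at some $s\in[0,1]$. With independent standard Gaussian vectors $g_l\in\mathbb R^n$, one for each component,

$$a=\sum_l\sqrt{\lambda_l}\,\langle f,\varphi_l\rangle\,g_l,\qquad A=\sum_l\lambda_l\,g_lg_l^\top .$$

**Step 2: reduction to a matrix norm.** For $t\in\mathbb R^n$ and real symmetric $\Theta$, put $\mathsf e=\exp(it^\top a+i\operatorname{tr}\Theta A)$ and $Z=2i\Theta$. Functions of $Z$ commute, and we write them as fractions. Gaussian integration gives

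$$\Phi_s=\mathbb E\,\mathsf e=\prod_l\det(1-\lambda_lZ)^{-1/2}\,\exp\Big(-\frac12\,t^\top\!\int\frac{\lambda\,d\nu^{(s)}(\lambda)}{1-\lambda Z}\;t\Big).$$

Say that a random matrix $Y$, built from the free vectors, *represents* a rational function $k$ if $\mathbb E[Y\mathsf e]=k(Z)\Phi_s$ for all $t$ and $\Theta$. This property does not depend on $s$. The *cost* of $Y$ is $\mathbb E\|Y\|_F$. Representation is linear. By independence, a product of matrices built from disjoint sets of vectors represents the product of their functions.

Put

$$k_\zeta=\frac{1-Z}{1-\zeta Z},\qquad k_*=\int(\lambda-1)\,k_\lambda\,d\mu(\lambda).$$

Since $\mu$ has total mass zero, $(1-Z)^{-2}k_*=\int\lambda(1-\lambda Z)^{-1}d\mu$. Let $g,g'$ be the vectors of the anchors. Each satisfies $\mathbb E[g\,\mathsf e]=i\sqrt{\rho_0\alpha/2}\,(1-Z)^{-1}t\,\Phi_s$. So if $Y$ represents $k_*$, then

$$\frac{d\Phi_s}{ds}=\frac{1-\alpha}\alpha\,\mathbb E\big[g^\top Yg'\,\mathsf e\big].$$

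The right side is the Fourier transform of a complex measure of norm at most $\alpha^{-1}\mathbb E|g^\top Yg'|\le\alpha^{-1}\mathbb E\|Y\|_F$. Integrate in $s$ and use uniqueness of Fourier transforms. The laws of $(a,A)$ at any two values of $s$ are then within $\alpha^{-1}\mathbb E\|Y\|_F$ in total variation. It remains to represent $k_*$ at cost $o(1)$.

**Step 3: simple representations.** For a free component, $E_l$ represents $\lambda_lZ/(1-\lambda_lZ)$. Hence $(\zeta/\lambda_l-1)E_l$ represents

$$w_l(\zeta)=\frac{(\zeta-\lambda_l)Z}{1-\lambda_lZ}=1-\frac{1-\zeta Z}{1-\lambda_lZ}.$$

For a node $\lambda$ with free component $l$, the matrix $Y_\lambda=I+(1-1/\lambda)E_l$ represents $k_\lambda$.

For $\lambda=0$, let $W=\sum g_lg_l^\top$ over the block. Its density is proportional to $(\det W)^{(n-1)/2}e^{-\operatorname{tr}W/2}$ and vanishes on the boundary of the positive cone. Since $W$ enters $A$ as $W/n$, integration by parts shows that $n(I-(n-1)W^{-1})$ represents $Z$. Subtracting it from $I$ gives a matrix $Y_0$ that represents $k_0$.

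We have $\mathbb EW^{-1}=I/(n-1)$, and all nodes are at least $v\ge1/(C\ell^2)$. So $\mathbb E\|Y_\lambda\|\le n^3$ for every $\lambda$ in the support of $\mu$.

**Step 4: weights on the background.** Let $\zeta_0\in\overline\Omega$. Choose a nonreal $\zeta_1\in K$ with the same real part and $|\operatorname{Im}\zeta_1|\ge|\operatorname{Im}\zeta_0|$. With $U_n$ computed from the background, the numbers

$$p_l=\frac{\lambda_l^2}{nU_n(\zeta_1)\,|\zeta_1-\lambda_l|^2}$$

form a probability vector on the background, and $\max_lp_l\le C/n$. Since $|\zeta_0-\lambda_l|\le|\zeta_1-\lambda_l|$, every $\zeta$ satisfies

$$n\sum_lp_l^2\Big|\frac\zeta{\lambda_l}-1\Big|^2=\frac1{U_n(\zeta_1)}\sum_lp_l\frac{|\zeta-\lambda_l|^2}{|\zeta_1-\lambda_l|^2}\le\frac{\big(1+|\zeta-\zeta_0|/|\operatorname{Im}\zeta_1|\big)^2}{U_n(\zeta_1)}. \tag{8}$$

Here $U_n(\zeta_1)\to U(\zeta_1)>1$. By compactness there are $q<1$ and finitely many open discs $V_\beta$ covering $\overline\Omega$, all independent of $n$, with the following property. Each disc has a probability vector $p^\beta$ for which the left side of (8) is at most $q^2$ on $V_\beta$ and at most $C$ at $\zeta=1$.

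**Step 5: a random interpolation series.** Let $L=\lceil\ell^2\rceil$. For each $\beta$, draw a list $l_1,\dots,l_L$ independently from $p^\beta$. Condition on all indices in all lists being distinct, an event of probability $1-O(L^2/n)\ge1/2$. For the list $\beta$, put

$$B_\beta(\zeta)=\prod_{j=1}^Lw_{l_j}(\zeta),\qquad P_\beta(\zeta)=\sum_{j=1}^Lw_{l_1}(\zeta)\cdots w_{l_{j-1}}(\zeta)\,\big(1-w_{l_j}(1)\big).$$

Both are polynomials in $\zeta$. Since $k_\zeta(1-w_l(\zeta))=1-w_l(1)$, the sum telescopes to $P_\beta=k_\zeta(1-B_\beta)$. Therefore

$$k_\zeta=P_\beta+k_\zeta B_\beta,\qquad P_\beta-P_{\beta'}=P_\beta B_{\beta'}-P_{\beta'}B_\beta. \tag{9}$$

Consider a product of $j$ factors $w_l(\zeta)$ and at most one factor $w_l(1)$, taken at distinct positions of the lists. Suppose $\zeta$ lies in the discs of the lists used. Let $j'\le2L$ be the total number of factors.

By Step 3, the average of this product over the lists is represented by a sum as in Lemma 8. The conditional probability of a tuple is at most twice the product of its weights. So (8) gives $\sum|c|^2\le Cq^{2j}n^{-j'}$, and Lemma 8 bounds the cost by $C\sqrt n\,q^j$.

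Write bars for averages over the lists. Summing over $j$, and using (9) for the last entry, gives these representations.

| Function | Range of $\zeta$ | Cost at most |
|---|---|---|
| $\bar P_\beta(\zeta)$ | $V_\beta$ | $C\sqrt n$ |
| $\bar B_\beta(\zeta)$ | $V_\beta$ | $C\sqrt n\,q^L$ |
| $\bar P_\beta(\zeta)-\bar P_{\beta'}(\zeta)$ | $V_\beta\cap V_{\beta'}$ | $C\sqrt n\,q^L$ |

The representing matrices are polynomials in $\zeta$, so they can be integrated over $\zeta$.

**Step 6: patching.** Choose smooth $\chi_\beta\ge0$ with compact support in $V_\beta$ and $\sum_\beta\chi_\beta=1$ on an open neighbourhood $V$ of $\overline\Omega$. Let $d\omega=(\lambda-1)\,d\mu$, a measure of norm at most $C$. By (9) and (4),

$$k_*=\sum_\beta\int\chi_\beta(\lambda)\,k_\lambda\bar B_\beta(\lambda)\,d\omega(\lambda)\;-\;\frac1\pi\iint\sum_\beta\bar\partial\chi_\beta(\zeta)\,\bar P_\beta(\zeta)\,\hat\omega(\zeta)\,dx\,dy .$$

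We bound three contributions.

- In the first term, $Y_\lambda$ is independent of the background. The cost is at most $Cn^{7/2}q^L$.
- For $\zeta\in V$ we have $\sum_\beta\bar\partial\chi_\beta=0$. We may therefore replace each $\bar P_\beta$ by $\bar P_\beta-\bar P_{\beta'}$, where $V_{\beta'}$ is the first disc containing $\zeta$. The integral over $V$ costs at most $C\sqrt n\,q^L$.
- For $\zeta\notin V$, the function $\lambda\mapsto(\lambda-1)/(\zeta-\lambda)$ is analytic and uniformly bounded on $\Omega$. Lemma 7 gives $|\hat\omega(\zeta)|\le Cn^{-1/2-\tau}$. The rest of the integral costs at most $Cn^{-\tau}$.

As $q^L$ decays faster than any power of $n$, the total cost is $O(n^{-\tau})$. This bound does not depend on $\rho_0$ or $\rho_1$, and it proves the claim about $(a,A)$.

**Step 7: all the data.** Place both populations in one finite-dimensional space containing $f$. Apply a Haar-distributed orthogonal map of this space that fixes $f$. This preserves spectra and profiles.

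The pair $(a,A)$ determines the orbit of $(r_1,\dots,r_n)$ under these maps. Given $(a,A)$, the signals are uniform on that orbit for both populations. The data of a recording are generated from the signals by one common random mechanism. Their total variation distance is therefore at most that of $(a,A)$. ∎

### A.8 Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Work on the event of Theorem 2(i). If $\rho(f)=1$, then $\rho_+=1$. If $\rho(f)\le u$ and $\rho_+=1$, then $u\ge\rho_-\ge\gamma_n-\varepsilon$. When $\liminf\gamma_n>u$, this is false for small $\varepsilon$ and large $n$.

For the converse, apply part (ii) with $\rho_0=1$ and $\rho_1=u$. The power averaged over rotations is at most the level plus $\varepsilon$, so the same holds for some rotation.

With probability tending to one, the midpoint of the interval has error at most $(1-\gamma_n+\varepsilon)/2$. Conversely, if $\gamma_n+\varepsilon\le1$, apply part (ii) with $\rho_0=1$ and $\rho_1=\gamma_n+\varepsilon$. Averaged over the two mixtures, every estimator has mean absolute error at least $(1-\gamma_n-\varepsilon)(1-\varepsilon)/2$. ∎

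**Proposition 4.** By (3), $K_n$ contains the disc of radius $\delta(\sqrt{1+\delta}-1)\kappa_n$ about $0$. It lies in the half-plane $x>-\kappa_n/2$, whose conformal radius at $0$ is $\kappa_n$. The conformal radius increases with the domain, which gives the first claim.

For $d$ eigenvalues equal to $\lambda$, we have $\kappa_n=\lambda(d/n-1)$, and $K_n$ is the disc with centre $\lambda$ and radius $R=\lambda\sqrt{d/n}$. Its conformal radius at $0$ is $(R^2-\lambda^2)/R=\kappa_n\sqrt{n/d}$.

For $\lambda_i=i^{-2}$, Riemann sums give $n^2\kappa_n\to\pi^2/4$. In the original scale they also give, for nonreal $\zeta$,

$$U_n(\zeta/n^2)\to\int_0^\infty\frac{du}{|1-\zeta u^2|^2}=\frac{\pi}{4\,|\operatorname{Im}\sqrt\zeta|}.$$

The limit of $n^2K_n$ is thus the parabolic region $|\operatorname{Im}\sqrt\zeta|<\pi/4$. The function $\tanh^2\sqrt\zeta$ maps it conformally onto the unit disc, with derivative one at $0$. Lemma 5(c) gives $n^2b_n\to1$. ∎
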